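# Exact Rates of Adaptive Extragradient Methods for Root-finding Problems under Finite Moment Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive extragradient method AdaEG-S of Luo and O'Neill (2025) reduces the squared operator norm at the rate $\tilde{\mathcal O}(N^{-1/4})$ when affine variance is supplemented by an error bound, star-strong monotonicity, or sub-Weibull noise. We ask how many moments of the noise can replace these extra conditions, and show that no finite number can. For Lipschitz operators satisfying the Minty condition and noise with $p$ moments, we determine the worst-case rate of the best iterate for every $p>1$, up to logarithms. The exponent is $p/(4p+8)$ for $p\ge2$, hence $1/8$ under affine variance, and it vanishes at $p=8/5$. Below this threshold the method can diverge. The matching lower bounds hold on bilinear games. Under strong growth, no extra condition is needed for the $\mathcal O(N^{-1})$ rate, and in finite dimension the last iterate converges almost surely. Finally, we give a restart rule that attains the optimal dimension-free rate $\tilde{\mathcal O}(N^{-(p-1)/p})$ for every $p\in(1,2]$, without knowing $p$ or any other problem parameter.

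## 1 INTRODUCTION

Convex minimization, saddle point problems and many games reduce to finding $x^*$ with

$$F(x^*)=0,\tag{1}$$

given only noisy evaluations $\tilde F$ of an operator $F$. Luo and O'Neill (2025) proposed a self-tuning method for (1), AdaEG-S. It divides the extrapolation step by the fourth root, and the update step by the square root, of a running sum of squared oracle norms.

Their guarantee requires one of three conditions in addition to affine variance. The only one that leaves $F$ unrestricted is a sub-Weibull tail, which requires all moments of the noise. One might expect this to be an artifact of the proof, because AdaGrad-Norm attains its full rate for smooth minimization with two moments (Faw et al., 2022; Wang et al., 2023). This leads to our question:

*How many moments of the noise does AdaEG-S need, and what is its rate when it has only $p$ of them?*

### 1.1 Preliminaries

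We work in a separable real Hilbert space $\mathcal H$, for example $\mathbb R^d$. The solution set $S^*$ of (1) is nonempty. We fix $x^*\in S^*$ and $D>0$ with $\|x^0-x^*\|\le D$.

**Assumption 1.1.** *The operator $F:\mathcal H\to\mathcal H$ is $L$-Lipschitz and satisfies the Minty condition: $\langle F(x),x-z\rangle\ge0$ for all $x\in\mathcal H$ and $z\in S^*$.*

**Assumption 1.2 (Affine $p$-th moment).** *For some $p>1$ and $\sigma_0,\sigma_1\ge0$, every oracle call satisfies, conditionally on the past and on the query $x$,*

$$\mathbb E[\tilde F(x)]=F(x),\qquad \mathbb E\big[\|\tilde F(x)-F(x)\|^p\big]^{1/p}\le\sigma_0+\sigma_1\|F(x)\|.$$

For $p=2$ this is affine variance, up to constants. The case $p=2$, $\sigma_0=0$ is the *strong growth condition*.

**Notation.** Put

$$q=\frac p{p-1},\qquad \bar p=\min\{p,2\},\qquad \nu=\frac1{\bar p}-\frac12 .$$

Exponents $c$ depend only on $p$. Constants $C$ depend only on $p$, the algorithm parameters $\eta,\bar b_0$, and the bounds $L,D,\sigma_0,\sigma_1$. Both may change from line to line. The notation $\tilde{\mathcal O}$ hides logarithmic factors.

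### 1.2 Related work and contributions

**Adaptive stochastic extragradient methods.** Bach and Levy (2019) and Ene and Nguyen (2022) analyze AdaGrad-type steps under boundedness conditions; see Chakraborty et al. (2026) for a recent universal method. The separation of the two step sizes is due to Hsieh et al. (2020), and Hsieh et al. (2022) made it adaptive for bounded operators and noise. Luo and O'Neill (2025) replaced boundedness with the three alternatives above. We know of no earlier guarantee for AdaEG-S without one of them, and of no lower bound on its rate.

**AdaGrad under moment assumptions.** For nonconvex minimization with $p\le2$, Liu (2026) proves rates for $p>4/3$. Jiang (2027) finds the threshold $6/5$ for AdaGrad-Norm under i.i.d. additive noise. Two constructions from this literature are close to ours:

- Ou and Wang (2026, Theorem 3.8) use a rare outlier to push AdaGrad-Norm away from the minimizer of a convex function.
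- Jiang (2027), building on Jin et al. (2027), first pushes the iterate uphill and then inflates the accumulator.

Our lower bound has the same two phases, but it must overcome the damping of the extragradient step and keep *every* residual large. Rare-event oracles also underlie the lower bounds of Arjevani et al. (2023) and Carmon and Hinder (2024).

**Tuned methods.** Under Minty-type conditions and finite variance, mini-batch methods reach $\tilde{\mathcal O}(N^{-1/2})$ in $N$ oracle calls, using knowledge of at least $L$ (Iusem et al., 2017; Diakonikolas et al., 2021; Alacaoglu and Kim, 2026). Sadiev et al. (2023) treat $p<2$ for monotone and related operators by tuned clipping. Monotonicity permits faster residual rates than those considered here (Chen and Luo, 2024).

**Contributions.** Our main result is that the worst-case value of $\min_{k<N}\|F(x^k)\|^2$ for AdaEG-S is $N^{-r(p)}$, up to logarithms, where

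$$r(p)=\begin{cases}0,&1<p\le 8/5,\\[2pt] \dfrac{(2p-3)(5p-8)}{2p(5p-6)},&8/5<p<2,\\[8pt] \dfrac{p}{4p+8},&p\ge2.\end{cases}\tag{2}$$

Under strong growth we remove the extra conditions and prove last-iterate convergence, which Luo and O'Neill observed experimentally and left open. We then show that a restart rule gives the optimal dependence on $N$ for every $p\in(1,2]$, with no tuning.

**Outline.** Section 2 treats AdaEG-S, Section 3 treats the restarted method, and Section 4 concludes. The proofs are in the appendices.

## 2 THE EXACT RATE OF AdaEG-S

**Algorithm 1** (AdaEG-S; Luo and O'Neill, 2025). Given $x^0$, $\eta>0$, $\bar b_0>0$ and $b_0=\sqrt{\bar b_0}$, repeat for $k=0,1,\dots$:

$$\begin{aligned}
g_k&=\tilde F(x^k),& b_{k+1}^4&=b_k^4+\|g_k\|^2,& \alpha_k&=\eta/b_{k+1},& \bar x^k&=x^k-\alpha_kg_k,\\
\bar g_k&=\tilde F(\bar x^k),& \bar b_{k+1}^2&=\bar b_k^2+\|g_k\|^2+\|\bar g_k\|^2,& \gamma_k&=\eta/\bar b_{k+1},& x^{k+1}&=x^k-\gamma_k\bar g_k.
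\end{aligned}$$

Write $F_k=F(x^k)$, $\xi_k=g_k-F_k$ and $\bar\xi_k=\bar g_k-F(\bar x^k)$. We start from the pathwise form of Lemma 3.1 of Luo and O'Neill.

**Lemma 2.1 (Descent).** *Under Assumption 1.1, for every $z\in S^*$,*

$$\begin{aligned}\|x^{k+1}-z\|^2\le{}&\|x^k-z\|^2-2\alpha_k\gamma_k\|F_k\|^2+\gamma_k^2\|\bar g_k\|^2+2L\alpha_k^2\gamma_k\|g_k\|^2\\&-2\gamma_k\langle\bar\xi_k,x^k-z\rangle-2\alpha_k\gamma_k\langle\xi_k,F_k\rangle.\end{aligned}\tag{3}$$

**Bounding the distance.** The three extra conditions serve to control the term containing $\bar\xi_k$. We instead measure how far this term can move the iterates. Let $s_k=\sigma_0+\sigma_1\|F_k\|$, $A_n=\bar b_n^2$, and

$$T_n=\sum_{k<n}\|F_k\|^2,\quad E_n=\sum_{k<n}\frac{\|F_k\|^2}{A_{k+1}^{3/4}},\quad \Sigma_n=\Big(\sum_{k<n}s_k^{\bar p}\Big)^{1/\bar p},\quad \Gamma_n=\Big(1+\sum_{k<n}\frac{s_k^p}{A_k^{p/2}}\Big)^{1/p}.$$

**Lemma 2.2.** *Let Assumptions 1.1 and 1.2 hold, let $\delta\in(0,1)$, and put $\Lambda_n=C\big(\ln(e+A_n+T_n+\Sigma_n)/\delta\big)^c$. With probability at least $1-\delta$, for all $n\ge0$:*

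*(a) $A_n\le\Lambda_n(1+T_n+\Sigma_n^2)$;*

*(b) $1+T_{n+1}\le\Lambda_n(A_n+\sigma_0^2n^{2\nu})$;*

*(c) $\max_{k\le n}\|x^k-x^*\|^2+E_n\le\Lambda_n\Gamma_n^2$.*

**Origin of the exponent.** The following informal calculation motivates the proofs. Suppose the residual stays near a small value $f$, and let $p\ge2$. For $f^{-2}$ iterations the step sizes barely change. During that time an outlier that has not yet occurred can hide a bias of size $f^{2/q}$, which carries the iterate to distance $f^{-2/p}$. Ordinary noise then shrinks the steps, so that the remaining iterations reduce the squared distance by only $f^2N^{1/4}$. Balancing this with $f^{-4/p}$ gives (2).

For $p<2$, the hidden bias can produce a squared distance $n^{2/p-1}f^{-2}$ by time $n$, while the method removes $n^{1/4}f^{1/2}$. The powers of $n$ agree at $p=8/5$.

**Theorem 2.3 (Upper bound).** *Under Assumptions 1.1 and 1.2, for every $N\ge1$ and $\delta\in(0,1)$, Algorithm 1 satisfies, with probability at least $1-\delta$,*

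$$\min_{k<N}\|F(x^k)\|^2\le C\Big(\frac{\ln(eN)}{\delta}\Big)^cN^{-r(p)}.$$

**Theorem 2.4 (Lower bound).** *Fix $p>1$ and $L,D,\sigma_0,\eta,\bar b_0>0$. For every sufficiently large $N$ there are a bilinear game in $\mathcal O(\log N)$ variables, an initial point at distance $D$ from $S^*$, and an oracle, satisfying Assumptions 1.1 and 1.2 with $\sigma_1=0$, for which Algorithm 1 has*

$$\min_{k<N}\|F(x^k)\|^2\ge(\ln N)^{-c}N^{-r(p)}$$

*with probability tending to one as $N\to\infty$. The oracle uses fresh randomness at each call, and its law depends only on the query point.*

**Remark 2.1.** We have $r(p)<1/4$ for every finite $p$, and $r(p)\to1/4$ as $p\to\infty$. The hard game depends on $N$. It satisfies an error bound, as every finite-dimensional linear problem does, but with a constant that grows with $N$. Thus there is no conflict with the results of Luo and O'Neill.

For $p>8/5$, Theorem 2.3 gives $\inf_k\|F(x^k)\|=0$ almost surely on every problem. The threshold cannot be lowered, even for a fixed problem.

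**Proposition 2.5 (Divergence).** *Fix $p\in(1,8/5)$, $\delta\in(0,1)$ and $L,D,\sigma_0,\eta,\bar b_0>0$. There is a problem in $\mathbb R^2$ with a time-dependent oracle, satisfying Assumptions 1.1 and 1.2, on which, with probability at least $1-\delta$, $\|x^k\|\to\infty$ and $\|F(x^k)\|$ is a positive constant.*

**Strong growth.** Under strong growth the loss in the exponent disappears.

**Theorem 2.6.** *Let Assumptions 1.1 and 1.2 hold with $p=2$ and $\sigma_0=0$. With probability at least $1-\delta$, Algorithm 1 satisfies $\sum_{k\ge0}\|F(x^k)\|^2\le C\delta^{-c}$. If $\mathcal H$ is finite-dimensional, then $x^k$ converges almost surely to a point of $S^*$.*

## 3 RESTARTED ALGORITHM

The hard instance exploits the fact that AdaEG-S keeps a displacement acquired with long steps after its steps have become short. We therefore restart when the accumulator exceeds a budget, and we search over batch sizes. Geometric searches are a standard route to adaptivity (see Attia and Koren, 2024). Here the accumulator itself limits the total residual of an unsuccessful run, so no validation step is needed.

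**Algorithm 2** (Restarted AdaEG-S). For stages $h=0,1,2,\dots$, and for $m=1,2,4,\dots,2^h$ within each stage:

1. Start Algorithm 1 afresh from $x^0$ and $\bar b_0$, replacing each oracle call by the mean of $m$ calls.
2. End this run before the first iteration $k$ with $m\bar b_k^2>2^h\bar b_0^2$.

Let $z^t$ be the point $x^k$ of the iteration during which the $t$-th individual oracle call is made.

**Theorem 3.1.** *Let Assumptions 1.1 and 1.2 hold with $p\in(1,2]$, let $N\ge1$, and put $H=1+\sigma_0N^{1/p}+\sigma_1^2N^{2\nu}$. With probability at least $1-\delta$,*

$$\frac1N\sum_{t=1}^N\|F(z^t)\|^2\le C\Big(\frac{\ln(eH)}\delta\Big)^c\Big(\frac1N+\frac{\sigma_0}{N^{(p-1)/p}}+\frac{\sigma_1^2}{N^{2(p-1)/p}}\Big).$$

Under affine variance this is $\tilde{\mathcal O}(N^{-1/2})$. Under strong growth $H$ is constant, so the rate is $\mathcal O(N^{-1})$. Neither noise exponent can be improved.

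**Theorem 3.2.** *Let $p\in(1,2]$. For any randomized algorithm making $N$ oracle calls, even one that knows all parameters, there is a problem in an infinite-dimensional $\mathcal H$ satisfying Assumptions 1.1 and 1.2 on which its output $\hat x$ obeys, with probability at least $1/2$,*

$$\|F(\hat x)\|^2\ge c_0\min\Big\{L^2D^2,\ \frac{LD\sigma_0}{N^{(p-1)/p}}+\frac{L^2D^2\sigma_1^2}{N^{2(p-1)/p}}\Big\}.$$

*Here $c_0>0$ is a universal constant.*

## 4 CONCLUDING REMARKS

The best iterate of AdaEG-S converges in residual under affine variance alone, but its exponent drops from $1/4$ to $1/8$, and every additional moment changes the rate. Restarting with batches removes this loss and attains the optimal exponent for $p\le2$. Our bounds are sharp in the power of $N$. We have not optimized the logarithms, the polynomial dependence on $1/\delta$, or the dependence on $L$ and $D$. The exact rate of AdaEG-S under i.i.d. additive noise remains open.

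## A TECHNICAL LEMMAS AND PRELIMINARIES

**Lemma A.1.**

*(i) If $(Q_k)$ is positive and nondecreasing, then $\sum_{k<n}(Q_{k+1}-Q_k)/Q_{k+1}\le\ln(Q_n/Q_0)$.*

*(ii) If $(w_k)$ is positive and monotone, then $|\sum_{k<n}w_ku_k|\le2\max_{k<n}w_k\cdot\max_{m\le n}|\sum_{k<m}u_k|$.*

*(iii) For martingale differences $d_k$ in $\mathcal H$ and $t\in(1,2]$, $\mathbb E\|\sum_kd_k\|^t\le2\sum_k\mathbb E\|d_k\|^t$.*

*(iv) If $\chi$ is Bernoulli with mean $\pi$, then $\mathbb E[|\chi/\pi-1|^p]^{1/p}\le2\pi^{-1/q}$.*

*Proof.* Part (i) follows from $1-x\le-\ln x$, and (ii) from summation by parts. The real case of (iii) is due to von Bahr and Esseen (1965). For $\mathbb R^d$, apply it to inner products with an independent standard Gaussian vector and average; then pass to $\mathcal H$ through finite-dimensional projections. For (iv), $\mathbb E|\chi/\pi-1|^p\le1+\pi^{1-p}$. ∎

Below, $\mathbb E_k$ is expectation given $\mathcal F_k$. For Algorithm 1, $\mathcal F_k$ is the history before $g_k$ is drawn.

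**Lemma A.2.** *Let $t>1$. Let $u_k$ be real and $\mathcal F_{k+1}$-measurable, with $\mathbb E_k|u_k|^t\le v_k^t$ for an $\mathcal F_k$-measurable $v_k\ge0$. Put*

$$V_n=\Big(1+\sum_{k<n}v_k^t\Big)^{1/t},\qquad W_n=V_n\ln^{2/t}(eV_n^t),\qquad P_n=1+\sum_{k<n}\min\{u_k^2,1\}.$$

*Each of the following holds for all $n$ simultaneously, with probability at least $1-\delta$:*

*(i) $(\sum_{k<n}|u_k|^t)^{1/t}\le W_n/\delta$;*

*(ii) $|\sum_{k<n}u_k|\le4W_n/\delta$, provided $\mathbb E_ku_k=0$ and $t\le2$;*

*(iii) $|\sum_{k<n}u_k|\le4W_nP_n/\delta$, provided $\mathbb E_ku_k=0$ and $t>2$.*

*Proof.* The weight $W_{k+1}\ge1$ is $\mathcal F_k$-measurable and nondecreasing, and

$$\sum_k\frac{v_k^t}{W_{k+1}^t}\le\int_1^\infty\frac{dx}{x\ln^2(ex)}=1.$$

Hence $Y=(\sum_k|u_k/W_{k+1}|^t)^{1/t}$ has $\mathbb EY^t\le1$, and Markov's inequality gives (i).

For (ii), the martingale $M_n=\sum_{k<n}u_k/W_{k+1}$ has $\mathbb E|M_n|^t\le2$. By Doob's inequality, $\sup_n|M_n|\le2/\delta$ with probability at least $1-\delta$. Now apply Lemma A.1(ii).

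For (iii), take $M_n=\sum_{k<n}u_k/(W_{k+1}P_k)$. We have $u_k^2/W_{k+1}^2\le(P_{k+1}-P_k)\max\{1,Y^2\}$. Since $P_{k+1}\le2P_k$, we also have $\sum_k(P_{k+1}-P_k)/P_k^2\le2$. Thus $\mathbb EM_n^2\le4$, and we finish as in (ii). ∎

## B CONVERGENCE PROOFS FOR AdaEG-S

### B.1 Proofs of Lemmas 2.1 and 2.2

To prove (3), expand $\|x^k-\gamma_k\bar g_k-z\|^2$ and use

$$\langle F(\bar x^k),x^k-z\rangle\ge\alpha_k\langle F(\bar x^k),g_k\rangle\ge\alpha_k\langle F_k,g_k\rangle-L\alpha_k^2\|g_k\|^2.$$

We turn to Lemma 2.2. The update rules give

$$\|x^{k+1}-x^k\|\le\eta,\quad \|F_{k+1}\|\le\|F_k\|+L\eta,\quad \|F(\bar x^k)\|\le\|F_k\|+C\|g_k\|,\quad b_k^4\le A_k.\tag{4}$$

By the tower property and Minkowski's inequality, $\mathbb E_k\bar\xi_k=0$ and

$$\mathbb E_k[\|\bar\xi_k\|^p]^{1/p}\le s_k+C\sigma_1(\|F_k\|+s_k)\le Cs_k.$$

Hölder's inequality gives

$$\Sigma_n\le\sigma_0n^{1/\bar p}+\sigma_1n^\nu T_n^{1/2}.\tag{5}$$

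Write $X\lesssim Y$ if $X\le\Lambda_nY$ for suitable $C,c$. Since $\Lambda_n$ is nondecreasing, bounds at earlier indices may be used at index $n$. We apply Lemma A.2 four times, each with failure probability $\delta/4$. In each application $V_n\le C(1+\Sigma_n)(1+T_n^{1/2})$, so $W_n\lesssim V_n$.

**Part (a).** By (4), $A_{k+1}-A_k\le C\|F_k\|^2+C(\|\xi_k\|+\|\bar\xi_k\|)^2$. Apply Lemma A.2(i) to $u_k=\|\xi_k\|+\|\bar\xi_k\|$ with $t=\bar p$, and use $\sum u_k^2\le(\sum u_k^{\bar p})^{2/\bar p}$.

**Part (b).** Since $\|g_k\|^2\ge\|F_k\|^2+2\langle\xi_k,F_k\rangle$,

$$T_n\le A_n+2\Big|\sum_{k<n}\langle\xi_k,F_k\rangle\Big|.$$

Apply Lemma A.2(ii) with $t=\bar p$ and $v_k=s_k\|F_k\|$. Here

$$V_n\le1+\sigma_0n^\nu T_n^{1/2}+\sigma_1T_n^{1/\bar p}\max_{k<n}\|F_k\|^{2-2/\bar p}.$$

By (4), $\|F_{k+1}\|^3-\|F_k\|^3\le3L\eta\|F_{k+1}\|^2$, so $\max_{k<n}\|F_k\|^3\le C(1+T_n)$. Therefore

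$$T_n\lesssim A_n+\sigma_0n^\nu T_n^{1/2}+(1+T_n)^{(2+1/\bar p)/3}.$$

The last exponent is less than one. Young's inequality and $A_n\ge A_0$ give $T_n\lesssim A_n+\sigma_0^2n^{2\nu}$. Finally, $T_{n+1}\le3T_n+C$ by (4).

**Part (c).** We normalize by the running maximum of the distance, as in Ivgi et al. (2023) and Attia and Koren (2023). Put $R_k=1+\max_{i\le k}\|x^i-x^*\|$, and let $u_k$ be either of

$$\frac{\langle\bar\xi_k,x^k-x^*\rangle}{R_k\sqrt{A_k}},\qquad\frac{\langle\xi_k,F_k\rangle}{R_k\sqrt{A_k}}.$$

Both are martingale differences. Since $\|F_k\|\le LR_k$, Lemma A.2 applies with $t=p$ and $v_k=Cs_k/\sqrt{A_k}$, so that $V_n\le C\Gamma_n$.

If $p>2$, we also need to bound $P_n$. In this case $\nu=0$, so (b) and Lemma A.1(i) give $\sum_{k<n}\|F_k\|^2/A_k\lesssim1$. By (4), $u_k^2\le C(A_{k+1}-A_k+\|F_k\|^2)/A_k$. Hence

$$\min\{u_k^2,1\}\le C\frac{A_{k+1}-A_k}{A_{k+1}}+C\frac{\|F_k\|^2}{A_k},$$

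and $P_n\lesssim1$. For every $p$ we thus have $U_n:=\max_{m\le n}|\sum_{k<m}u_k|\lesssim\Gamma_n$.

Let $\theta_k=\sqrt{A_k/A_{k+1}}$. Since $|u_k|\le2U_n$ for $k<n$, every $m\le n$ satisfies

$$\Big|\sum_{k<m}\theta_ku_k\Big|\le U_n+2U_n\sum_{k<n}(1-\theta_k)\le U_n\Big(1+\ln\frac{A_n}{A_0}\Big)\lesssim\Gamma_n.$$

The last two terms of (3) are $-2\eta R_k\theta_ku_k$ and $-2\eta\alpha_kR_k\theta_ku_k$, for the respective choices of $u_k$. Apply Lemma A.1(ii) with the weights $R_k$, and then with $\alpha_k$. The partial sums of both terms are $\lesssim R_n\Gamma_n$ in absolute value.

By (4), $\alpha_k^2\gamma_k\le\eta^3/b_{k+1}^4$ and $\alpha_k\gamma_k\ge\eta^2A_{k+1}^{-3/4}$. By Lemma A.1(i), the terms of (3) containing $\|g_k\|^2$ and $\|\bar g_k\|^2$ sum to at most $C\ln(A_n/A_0)$. Summing (3) up to each $m\le n$ gives $R_n^2+E_n\lesssim R_n\Gamma_n$, which proves (c). ∎

### B.2 Proof of Theorem 2.3

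For $p\le8/5$, use $\|F_0\|\le LD$. Now let $p>8/5$, and work on the event of Lemma 2.2. By (4), $T_N+\Sigma_N\le CN^3$, so (a) gives $\ln(e+A_N)\le C\ln(eN/\delta)$. In this proof we may therefore let $\lesssim$ hide factors of the form $C(\ln(eN)/\delta)^c$. The symbols $\Lambda,\Lambda',\Lambda'',\Lambda'''\ge1$ denote such factors.

Put $f=\min\{1,\min_{k<N}\|F_k\|\}$, and assume $f>0$. As $\min_{k<N}\|F_k\|\le\max\{1,LD\}f$, it suffices to bound $f$. Let $\phi=T_N/N\ge f^2$. By (a) and (5), $A_N\lesssim N^{2/\bar p}(1+\phi)$. Since $T_N\le E_NA_N^{3/4}$, part (c) gives

$$f^2\le\frac{2\phi}{(1+\phi)^{3/4}}\lesssim N^{3/(2\bar p)-1}\Gamma_N^2.\tag{6}$$

Set $a=2/p$ for $p\ge2$, and $a=2/(5p-8)$ for $8/5<p<2$. Then

$$(1+a)\,r(p)=1-\frac3{2\bar p}.\tag{7}$$

By (6) and (7), it remains to show that $\Gamma_N\lesssim f^{-a}$.

**Case $p\ge2$.** For $k<N$, part (b) gives $A_k\gtrsim1+T_{k+1}\ge(k+1)f^2$. Therefore

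$$\Gamma_N\le1+C\Big(\sum_{k<N}\frac1{A_k}\Big)^{1/p}+\sigma_1\Big(\sum_{k<N}\frac{\|F_k\|^2}{A_k}\Big)^{1/2}\lesssim f^{-2/p}.$$

**Case $8/5<p<2$: early iterations.** Part (b) gives $1+T_{k+1}\le\Lambda(A_k+k^{2\nu})$. Let $k_0=\lceil(2\Lambda/f^2)^{q/2}\rceil$. Since $T_{k+1}\ge kf^2$ and $1-2\nu=2/q$,

$$1+T_{k+1}\le2\Lambda A_k\qquad(k_0\le k<N).\tag{8}$$

For $k<\min\{k_0,N\}$ we have instead $1+T_{k+1}\lesssim k_0^{2\nu}A_k$.

Put $y_k=\|F_k\|^2/(1+T_{k+1})$. Lemma A.1(i) and Hölder's inequality give $\sum_{k<n}y_k^{p/2}\lesssim n^{p\nu}$ for $n\le N$. The term $s_k^pA_k^{-p/2}$ is $\lesssim1+k_0^{p\nu}y_k^{p/2}$ for $k<k_0$. For $k\ge k_0$ it is $\lesssim f^{-p}y_k^{p/2}$, because $s_k\le C\|F_k\|/f$. Since $2p\nu\le1$,

$$\Gamma_n^p\lesssim f^{-q}+f^{-p}n^{p\nu}\qquad(n\le N).$$

If $K\ge f^{-10p/(5p-8)}$ is an integer, then $f^{-p}K^{p\nu}\ge f^{-pa}\ge f^{-q}$. Hence

$$\Gamma_{\min\{K,N\}}\le G:=\Lambda'K^\nu/f,$$

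with $\Lambda'$ independent of $K$.

**Case $8/5<p<2$: late iterations.** Suppose also that $K\ge k_0$, and let $K\le k\le n<N$. By (4), $s_k^p\le Cf^{-2}\|F_{k-1}\|^2$. By (8), $A_k^{-p/2}\lesssim A_k^{-3/4}(Kf^2)^{-(2p-3)/4}$. Summing over $k$ and bounding $E_n$ by (c), we obtain

$$\Gamma_{n+1}^p\le G^p+\Lambda''f^{-2}(Kf^2)^{-(2p-3)/4}\,\Gamma_n^2.$$

If $\Gamma_n\le2G$, the last term is at most

$$G^p\cdot4\Lambda''(\Lambda')^{2-p}f^{-5/2}K^{-(5p-8)/(4p)}.$$

Choose $K=\lceil\Lambda'''f^{-10p/(5p-8)}\rceil$, with $\Lambda'''$ so large that $K\ge k_0$ and this expression is at most $G^p$. Then $\Gamma_n\le2G$ implies $\Gamma_{n+1}\le2G$. By induction, $\Gamma_N\le2G\lesssim f^{-a}$. ∎

### B.3 Short runs and the proof of Theorem 2.6

**Lemma B.1.** *Let $p\le2$ and $M\ge0$. On the event of Lemma 2.2, every $n\ge1$ with $\sigma_0n^{1/p}+\sigma_1n^\nu\le M$ satisfies*

$$A_n+T_n+\max_{k\le n}\|x^k-x^*\|^2\le C\delta^{-c},$$

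*where $C$ also depends on $M$.*

*Proof.* We use $\lesssim$ as in Appendix B.1. By (5), $\Sigma_n\le M(1+T_n^{1/2})$, so (a) gives $A_n\lesssim1+T_n$. Part (b) gives $1+T_{k+1}\lesssim A_k$ for $k<n$. Hence

$$\Gamma_n\le1+C\sigma_0n^{1/p}+\sigma_1n^\nu\Big(\sum_{k<n}\frac{\|F_k\|^2}{A_k}\Big)^{1/2}\lesssim1.$$

By (c), $T_n\le E_nA_n^{3/4}\lesssim(1+T_n)^{3/4}$, so $T_n\lesssim1$. Thus $Z=A_n+T_n+\Sigma_n$ satisfies $Z\le C(\ln(e+Z)/\delta)^c$. This forces $Z\le C\delta^{-c}$, with larger constants. The distance bound follows from (c). ∎

*Proof of Theorem 2.6.* Lemma B.1 applies to every $n$ with $M=\sigma_1$, which proves the first claim. Letting $\delta\to0$ shows that $A_n$, $T_n$ and $x^n$ are almost surely bounded.

Fix $z\in S^*$. The martingales $\sum\langle\bar\xi_k,x^k-z\rangle$ and $\sum\langle\xi_k,F_k\rangle$ have summable conditional variances, so they converge almost surely. By Abel's test they still converge when weighted by $\gamma_k$ and $\alpha_k\gamma_k$. Thus (3) gives $\|x^{k+1}-z\|^2\le\|x^k-z\|^2+e_k$ with $\sum e_k$ convergent, and $\|x^k-z\|$ converges.

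Almost surely this holds on a countable dense subset of $S^*$, and hence on all of $S^*$. In finite dimension, $(x^k)$ has a cluster point. It lies in $S^*$ because $F_k\to0$, so it is the limit. ∎

## C LOWER BOUNDS FOR AdaEG-S

### C.1 Proof of Theorem 2.4

Throughout, $N$ is sufficiently large and $\ell=\ln N$.

**Parameters.** Let $f=\ell^{-5}$ if $p\le8/5$. Otherwise let $f=N^{-r(p)/2}\ell^{-\kappa}$, where $\kappa=\kappa(p)$ is chosen at the end. Set

$$k_0=\lceil f^{-\max\{2,q\}}\rceil,\qquad \varrho(n)=\frac{n^{1/p-1/2}}{f\ell^4},\qquad K=\begin{cases}N,&p\le8/5,\\ \lfloor(f^{5/2}\ell^8)^{-4p/(5p-8)}\rfloor,&8/5<p<2,\\ k_0,&p\ge2.\end{cases}$$

In the middle case, $K=N^{(10p-15)/(10p-12)+o(1)}$ and $10p/(5p-8)>q$. In all cases, substitution gives $k_0\le K\le N$ and

$$D\le\varrho(n)\le N,\qquad f^{5/2}n^{5/4-2/p}\le\ell^{-8}\qquad(k_0\le n\le K).\tag{9}$$

For $p>8/5$ it also gives $\varrho(K)\ge f^{-a}\ell^{-c_1}$, with $a$ as in (7) and $c_1$ independent of $\kappa$.

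**The game.** Let $J$ be least with $2^JD\ge N$, and put $\rho_j=2^jD$ and $\mu_j=f/\rho_j$. On $\mathbb C^{J+2}$, viewed as a real space, define

$$F(u_0,\dots,u_J,w)=(\mathrm i\mu_0u_0,\dots,\mathrm i\mu_Ju_J,0),\qquad x^0=(D,0,\dots,0).$$

This is the operator of the bilinear game $\sum_j\mu_j\operatorname{Im}u_j\operatorname{Re}u_j$, in which the minimizer controls the imaginary parts. It is monotone, with Lipschitz constant $f/D\le L$.

**A reference trajectory.** For $k<K$, run Algorithm 1 with the deterministic answers

$$g_k=F(x^k),\qquad \bar g_k=F(\bar x^k)-\epsilon_kv_k,\qquad \epsilon_k=(k+k_0)^{-1/q}\ell^{-3}.$$

The $w$-component of $v_k$ is $1$. Its $j$-th component is $0$ if $|u_j^k|\ge\rho_j$, and is $u_j^k/|u_j^k|$ otherwise, with $0/|0|:=1$. Thus $\|v_k\|^2\le C\ell$ and $\epsilon_k\|v_k\|\le f$. We have $\alpha_k\gamma_k\mu_j^2\le Cf^2\le1/2$ and

$$u_j^{k+1}=(1-\alpha_k\gamma_k\mu_j^2-\mathrm i\gamma_k\mu_j)u_j^k+\gamma_k\epsilon_kv_{k,j}.\tag{10}$$

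**Bounding the accumulator.** By (4), $A_K\le CN^3$, so $\sum_{k<K}\gamma_k^2\|g_k\|^2\le C\ell$. If $|u_j^k|<\rho_j$, then $|u_j^{k+1}|\le\rho_j+\eta$. Otherwise (10) gives $|u_j^{k+1}|^2\le|u_j^k|^2+\gamma_k^2\|g_k\|^2$. Hence $|u_j^k|^2\le(\rho_j+\eta)^2+C\ell$ throughout. It follows that $\|F_k\|^2\le Cf^2\ell$ and

$$A_n\le C(1+nf^2\ell)\qquad(n\le K).\tag{11}$$

**The residual stays large.** Project (10) onto the direction of $u_j^k$, and treat the cases $|u_j^k|<\rho_j$ and $|u_j^k|\ge\rho_j$ separately. This shows that

$$\frac{2\alpha_kf^2}{\rho_j}\le\epsilon_k\quad\Longrightarrow\quad|u_j^{k+1}|\ge\min\Big\{|u_j^k|+\frac{\gamma_k\epsilon_k}2,\ \frac{\rho_j}2\Big\}.\tag{12}$$

We claim that for each $n\le K$ some $j$ has $|u_j^n|\ge\rho_j/2$, and consequently $\|F_n\|\ge f/2$.

For $n\le k_0$, take $j=0$. We have $|u_0^0|=\rho_0$. The hypothesis of (12) holds for $k<k_0$, because $\epsilon_k\ge f^{\max\{2/q,1\}}\ell^{-3}/4$ and this bound divided by $f^2$ tends to infinity.

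For $k_0\le n\le K$, argue by induction. By (9) we can choose $j$ with $\varrho(n)/2<\rho_j\le\varrho(n)$. For $\lfloor n/2\rfloor\le k<n$, the induction hypothesis and (11) give

$$\alpha_k\le C(nf^2)^{-1/4},\qquad\gamma_k\ge C^{-1}(nf^2\ell)^{-1/2},\qquad\epsilon_k\ge(2n)^{-1/q}\ell^{-3}.$$

Using (9), we obtain

$$\frac{2\alpha_kf^2}{\rho_j\epsilon_k}\le C\ell^7f^{5/2}n^{5/4-2/p}\le1,\qquad\sum_{k=\lfloor n/2\rfloor}^{n-1}\gamma_k\epsilon_k\ge C^{-1}\ell^{1/2}\varrho(n)\ge\rho_j.$$

Iterating (12) over this window proves the claim for this $j$.

**The oracle.** Along the reference trajectory, $\operatorname{Re}w^k$ is strictly increasing, $\bar w^k=w^k$, and $\bar x^k\ne x^k$. The $2K$ points $x^k,\bar x^k$ with $k<K$ are therefore distinct. Define the oracle as follows.

- At $x^k$, return $F(x^k)$.
- At $\bar x^k$, return $F(\bar x^k)+(\chi/\pi_k-1)\epsilon_kv_k$, where $\chi$ is Bernoulli with mean $\pi_k=(k+k_0)^{-1}\ell^{-2}$.
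- At any other $x$, return $F(x)+(0,\dots,0,\mathrm i\zeta)$, with $\zeta$ real and symmetric. Take $|\zeta|=\ell^{-1}$ if $p\ge2$. If $p<2$, take $|\zeta|=\ell^{-1}\max\{U,1/N\}^{-1/p}$, with $U$ uniform on $[0,1]$.

This oracle is unbiased. By Lemma A.1(iv), the noise in the second case has $L^p$ norm at most $C\ell^{2/q-5/2}=o(1)$. In the third case, $\mathbb E|\zeta|^p\le\ell^{-p}(1+\ell)=o(1)$. So Assumption 1.2 holds.

Since $\sum_{k<K}\pi_k=o(1)$, the algorithm follows the reference trajectory up to $x^K$ with probability $1-o(1)$. This completes the proof for $p\le8/5$.

**Freezing the iterate.** Let $p>8/5$, and condition on that event. From time $K$ onward, $\operatorname{Re}w$ stays equal to $\operatorname{Re}w^K$, so every query falls in the third case. Thus $b_{K+t}^4$ is at least a sum of $t$ independent copies of $\zeta^2$, and

$$\mathbb E\,b_{K+t}^{-3}\le\ell^{3/2}(2/t)^{3/(2\bar p)}\qquad(1\le t\le N).$$

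For $p\ge2$ this is immediate. For $p<2$, keep only the largest summand and apply Jensen's inequality, using that the minimum of $t$ independent uniform variables has mean $1/(t+1)$.

Since $\alpha_k\gamma_k\le\eta^2b_{k+1}^{-3}$, Markov's inequality gives, with probability $1-o(1)$,

$$\sum_{K\le k<N}\alpha_k\gamma_k\le\ell^2N^{1-3/(2\bar p)}.$$

The block chosen for $n=K$ has $\mu_j\le2f^{1+a}\ell^{c_1}$. By (7), the choice $\kappa=c_1+2$ makes $\mu_j^2\sum_{K\le k<N}\alpha_k\gamma_k\le1/2$. For $k\ge K$ we have $|u_j^{k+1}|\ge(1-\alpha_k\gamma_k\mu_j^2)|u_j^k|$. Hence $|u_j^k|\ge\rho_j/4$ for $K\le k\le N$, and $\min_{k<N}\|F_k\|\ge f/4$. ∎

### C.2 Proof of Proposition 2.5

On $\mathbb C$, let $F(x)=\mathrm ifx/\max\{|x|,D\}$ and $x^0=D$, with $0<f\le\min\{1,LD\}$. This operator is $L$-Lipschitz, its only root is $0$, and $\langle F(x),x\rangle=0$.

Since $q>8/3$, we can choose $\pi_k$ proportional to $(k+1)^{-3q/8}$ with $\sum_k\pi_k=\delta$. Put $\epsilon_k=\sigma_0\pi_k^{1/q}/2$, which is proportional to $(k+1)^{-3/8}$. With independent Bernoulli variables $\chi_k$ of mean $\pi_k$, let

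$$g_k=F_k,\qquad\bar g_k=F(\bar x^k)+(\chi_k/\pi_k-1)\,\epsilon_kx^k/|x^k|.$$

Assumption 1.2 holds by Lemma A.1(iv). With probability at least $1-\delta$, all $\chi_k$ vanish. On this event $A_{k+1}\le C(k+1)$, so

$$d_k:=D+\tfrac12\sum_{i<k}\gamma_i\epsilon_i\ge c_2(k+1)^{1/8},$$

where $c_2>0$ depends on the fixed parameters and on $\delta$, but not on $f$.

Suppose $|x^i|\ge d_i$ for all $i\le k$. Then $\alpha_k\le\eta f^{-1/2}(k+1)^{-1/4}$. The component of $F(\bar x^k)$ along $x^k/|x^k|$ is

$$\frac{\alpha_kf^2}{|\bar x^k|}\le\frac{\alpha_kf^2}{|x^k|}\le\frac{\eta f^{3/2}}{c_2}(k+1)^{-3/8}\le\frac{\epsilon_k}2,$$

provided $f$ is small enough, independently of $k$. Hence $|x^{k+1}|\ge|x^k|+\gamma_k\epsilon_k/2\ge d_{k+1}$. By induction, $|x^k|\to\infty$ and $|F(x^k)|=f$ for all $k$. ∎

## D PROOFS FOR THE RESTARTED ALGORITHM

### D.1 Proof of Theorem 3.1

By Lemma A.1(iii), the mean of $m$ calls satisfies Assumption 1.2 with parameters $\sigma_i^{(m)}=2\sigma_im^{-1/q}\le2\sigma_i$. The constants in Lemmas 2.2 and B.1 use only upper bounds on these parameters, so they are uniform in $m$. We apply the lemmas to each run conditionally on the past, viewing the run as the beginning of an infinite one.

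**A run that lasts.** Let $m_*\in[H,2H)$ be a power of two, and let $n=\lceil N/m_*\rceil$. If $n>1$, then $n\le2N/m_*$, and $1/q+\nu=1/2$ gives

$$\sigma_0^{(m_*)}n^{1/p}+\sigma_1^{(m_*)}n^\nu\le\frac{4\sigma_0N^{1/p}}{m_*}+\frac{4\sigma_1N^\nu}{\sqrt{m_*}}\le8.$$

If $n=1$, the left side is at most $2\sigma_0+2\sigma_1$. By Lemma B.1, a run with batch size $m_*$ has $A_n\le A_*:=C\delta^{-c}$ with probability at least $1-\delta/2$. We may assume $A_*\ge A_0$.

Let $h_*$ be least with $2^{h_*}A_0\ge m_*A_*$, so that $2^{h_*}\le CH\delta^{-c}$. If the run $(h_*,m_*)$ is reached and has $A_n\le A_*$, it makes at least $N$ calls. So with probability at least $1-\delta/2$, the first $N$ calls all occur in stages $h\le h_*$. These stages contain at most $(h_*+1)^2$ runs.

**The cost of one run.** Apply Lemma 2.2 to each of these runs with failure probability $\delta/(2(h_*+1)^2)$. Consider one with batch size $m$, and let $k$ be its last iteration begun within the first $N$ calls. Its contribution to $\sum_{t\le N}\|F(z^t)\|^2$ is at most $Z=2mT_{k+1}$.

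The stopping rule gives $mA_k\le2^{h_*}A_0$. Since $mk\le N$,

$$m(\sigma_0^{(m)})^2k^{2\nu}=4\sigma_0^2(mk)^{2\nu}\le4\sigma_0H,\qquad\Sigma_k\le2H(1+T_k^{1/2}).$$

Lemma 2.2(b) now gives $Z\le CH\big(\ln(eH/\delta+Z)/\delta\big)^c$. Hence $Z\le CH(\ln(eH)/\delta)^c$, with larger constants. Summing over the runs and dividing by $N$ proves the theorem. ∎

### D.2 Proof of Theorem 3.2

Benyamini and Sternfeld (1983) proved that the unit sphere of every infinite-dimensional normed space is a Lipschitz retract of its unit ball. Let $\Pi$ denote projection onto the unit ball. Composing such a retraction with $\Pi$ gives a $\kappa_0$-Lipschitz map $G:\ell_2\to\ell_2$, where $\kappa_0\ge1$ is universal. It satisfies $\|G(y)\|=1$ everywhere and $G(y)=y/\|y\|$ for $\|y\|\ge1$. In particular, $\langle G(y),y\rangle\ge-1$.

We may assume $\sigma_0+\sigma_1>0$. Put $B=LDN^{-1/q}/(128\kappa_0)$ and

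$$\varepsilon=\min\Big\{\frac{LD}{32\kappa_0},\ \max\{\sqrt{B\sigma_0},B\sigma_1\}\Big\},\qquad\tau=\frac{2\kappa_0\varepsilon}L,\qquad\beta=\frac{16\varepsilon\tau}D.$$

**The operators.** Let $\mathcal H=\ell_2\times\mathbb R^{4(N+1)}$ and $x^0=0$. For a coordinate vector $e_j$ of the second factor, write $w=z/D-e_j$ and $\psi=\min\{1,\max\{0,4\|w\|-1\}\}$. Define

$$F^{(j)}(y,z)=\Big(\varepsilon\psi G(y/\tau)+\varepsilon(1-\psi)\Pi(y/\tau),\ \beta\Pi(w)\Big).$$

Its only root is $x^*=(0,De_j)$. Its Lipschitz constant is at most $\varepsilon\kappa_0/\tau+8\varepsilon/D+\beta/D\le L$. It satisfies the Minty condition:

$$\langle F^{(j)}(x),x-x^*\rangle\ge-\varepsilon\tau\psi+\beta D\langle\Pi(w),w\rangle\ge0,$$

because $\langle\Pi(w),w\rangle\ge1/16$ whenever $\psi>0$.

**The oracles.** On $\Omega_j=\{\|w\|<1/2\}$, return the exact value. Outside $\Omega_j$ we have $\|F^{(j)}\|\ge\varepsilon$. There, return $(\varepsilon G(y/\tau),\,4N\chi\beta\Pi(w))$, with a fresh Bernoulli variable $\chi$ of mean $1/(4N)$. This is unbiased. By Lemma A.1(iv) and $q\ge2$, the noise has $L^p$ norm at most

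$$4\beta N^{1/q}=\varepsilon^2/B\le\sigma_0+\sigma_1\varepsilon,$$

so Assumption 1.2 holds.

**Indistinguishability.** Run the algorithm against the reference oracle $(y,z)\mapsto(\varepsilon G(y/\tau),0)$. Its queries and output meet at most $N+1$ of the $4(N+1)$ disjoint sets $\Omega_j$. Hence some fixed $\Omega_j$ is met with probability at most $1/4$.

Couple this run with the run on $F^{(j)}$, using the same internal randomness. With probability at least $1/2$, the reference run avoids $\Omega_j$ and all $N$ Bernoulli variables vanish. The two runs then coincide, so $\|F^{(j)}(\hat x)\|\ge\varepsilon$. The definition of $\varepsilon$ gives the stated bound. ∎
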